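\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{keywords}{Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Asymptotic Expansion of the\\
Widely Applicable Bayesian Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a singular statistical model the posterior distribution is not asymptotically
normal, and the Schwarz criterion fails to approximate the Bayes free energy.
Watanabe replaced it by the widely applicable Bayesian information criterion (WBIC).
He proved that WBIC is the sum of the empirical loss of an optimal parameter, a penalty
$\lambda\log n$, an asymptotically Gaussian term of order $\sqrt{\log n}$, and a remainder
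bounded in probability. Here $\lambda$ is the real log canonical threshold.
His proof rests on the expansion of a Schwartz distribution, the state density,
and on the weak convergence of empirical processes.

We give a short proof of the whole theorem that uses neither tool.
Its only deep input is resolution of singularities, through which $\lambda$ is defined.
Integration by parts shows that two deterministic integrals are, up to negligible
errors, polynomials in the logarithm of the effective sample size. The theorem then follows
from a first order Taylor expansion, and the polynomials are never computed.
The proof needs second moments instead of sixth moments, and it exhibits
the fluctuation term as a normalized sum of independent, identically distributed
random variables.
\end{abstract}

\begin{keywords}
WBIC, singular learning theory, real log canonical threshold
\end{keywords}

\section{Introduction}

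Classical asymptotic statistics is about regular models, in which the parameter is
identifiable and the Fisher information is nondegenerate. Mixtures, neural networks,
and most other models with hidden structure lack these properties, and are called
singular. The Laplace approximation is not available for them.

Let $p(x|w)$ be a model with parameter $w\in W\subset\RR^{d}$ and prior density $\varphi(w)$,
and let $X_{1},\dots,X_{n}$ be an independent sample from a density $q(x)$.
The empirical loss and the Bayes free energy are
\[
L_{n}(w)=-\frac1n\sum_{i=1}^{n}\log p(X_{i}|w),\qquad
{\cal F}=-\log\int e^{-nL_{n}(w)}\varphi(w)dw .
\]
For a regular model, ${\cal F}$ exceeds the loss of the best parameter by about
$(d/2)\log n$ \citep{Schwarz}. For a singular model, \citet{W2001,W2009} showed that $d/2$
must be replaced by the real log canonical threshold (RLCT) $\lambda$, which depends on the
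unknown $q$. To estimate ${\cal F}$ without knowing $\lambda$, \citet{W2013} used the posterior
average at inverse temperature $\beta>0$,
\begin{equation}\label{eq:post}
\EE_{w}^{\beta}[G(w)]=
\frac{\int G(w)e^{-n\beta L_{n}(w)}\varphi(w)dw}{\int e^{-n\beta L_{n}(w)}\varphi(w)dw},
\end{equation}
and defined $\mathrm{WBIC}=\EE_{w}^{\beta}[nL_{n}(w)]$ with $\beta=1/\log n$.
His Main Theorem gives
\[
\mathrm{WBIC}=nL_{n}(w_{0})+\lambda\log n+U_{n}\sqrt{\frac{\lambda\log n}{2}}+O_{p}(1),
\]
where $w_{0}$ is an optimal parameter. The variable $U_{n}$ is centered and asymptotically
Gaussian, and its variance is less than one if the model contains $q$.

The original proof lifts the numerator and the denominator of eq.(\ref{eq:post}) to a
resolution of singularities and finds the leading term of each of these random integrals.
For this it takes from \citet{W2009} the convergence of empirical processes and the expansion
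of the state density $\delta(t-u^{2k})|u^{h}|$, which comes from the Mellin transform.
The monograph \citep{W2018} builds its posterior asymptotics on the same expansion, and
\citet{Elliott} follow the original argument in extending the leading term of WBIC to
reinforcement learning. \citet{BPP} avoid Schwartz distributions by conditioning on gamma
variables; their results concern the marginal likelihood of a model in normal form.

Here we prove the theorem without finding the leading coefficient of any integral.
Put $N=n\beta$. There are three steps.
Firstly, a power series estimate bounds the sample fluctuation on the whole parameter set
(Lemma \ref{Lemma:noise}).
Secondly, integration by parts shows that two deterministic Laplace integrals, suitably
scaled, are almost polynomials in $\log N$ (Lemma \ref{Lemma:poly}). Since $P'/P=O(1/y)$
for any nonzero polynomial $P(y)$, this gives every average we need with an error
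$O(1/\log N)$ (Lemma \ref{Lemma:av}), which is just the precision that the theorem requires.
Lastly, we expand eq.(\ref{eq:post}) to first order in the fluctuation.

Section 2 fixes the notation. Section 3 states the assumptions and the lemmas, and Section 4
states the theorem. All proofs are in Section 5. Section 6 works out an example,
Section 7 compares the argument with earlier ones, and Section 8 concludes.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Symbol & Meaning & Definition \\
\hline
$\EE_{w}^{\beta}[\;\;]$ & posterior average & eq.(\ref{eq:post}) \\
$f_{w}$, $K(w)$, $K_{n}(w)$ & log density ratio and its means & eq.(\ref{eq:K}) \\
$\xi_{n}[\;\;]$ & centered and normalized sum & eq.(\ref{eq:xi}) \\
$t$, $\av{\;\;}$ & scaled loss, deterministic average & eq.(\ref{eq:av}) \\
$\lambda$ & RLCT & eq.(\ref{eq:rlct}) \\
$Z(y)$, $V(y)$ & scaled Laplace integrals & eq.(\ref{eq:ZV}) \\
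$\psi$ & limit of $\av{\sqrt N f_{w}}$ & eq.(\ref{eq:psi}) \\
\hline
\end{tabular}
\end{center}
\caption{Main Symbols}
\label{table:symbols}
\end{table}

\section{Statistical Models and Notations}

The main symbols are listed in Table \ref{table:symbols}. We write $\EE_{X}$ for the mean over
one observation from $q$, $\EE$ for the mean over the sample, and $\|\cdot\|$ for the
norm of $L^{2}(q)$. The letter $C$ denotes nonrandom constants that may change from line to line.

Let $w_{0}$ be an interior point of $W$ that minimizes $-\EE_{X}[\log p(X|w)]$. We call $q$
{\it realizable} if $q(x)=p(x|w_{0})$. Put
\begin{equation}\label{eq:K}
f_{w}(x)=\log\frac{p(x|w_{0})}{p(x|w)},\quad
K(w)=\EE_{X}[f_{w}],\quad
K_{n}(w)=\frac1n\sum_{i=1}^{n}f_{w}(X_{i}).
\end{equation}
Thus $K\geq0$ on $W$ and $L_{n}(w)=L_{n}(w_{0})+K_{n}(w)$. For $a\in L^{2}(q)$ put
\begin{equation}\label{eq:xi}
\xi_{n}[a]=\frac1{\sqrt n}\sum_{i=1}^{n}\bigl(a(X_{i})-\EE_{X}[a]\bigr),
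\qquad\mbox{so that}\quad \EE\bigl[\xi_{n}[a]^{2}\bigr]\leq\|a\|^{2}.
\end{equation}
For $N>0$ we use the abbreviations
\begin{equation}\label{eq:av}
t=NK(w),\qquad
\av{G}=\frac{\int G(w)e^{-t}\varphi(w)dw}{\int e^{-t}\varphi(w)dw}.
\end{equation}
The weight in this average depends on $N$ but not on the sample. The function $G$ may take
values in $L^{2}(q)$, in which case limits and $O$-terms refer to the norm.

\section{Singular Learning Theory}

We work under the conditions of \citet{W2013}, with the third one weakened.

\vskip3mm\noindent
{\bf Fundamental Conditions.} The functions below are defined on an open set $W'\supset W$.\\
(1) $W=\{w\,;\,\pi_{1}(w)\geq0,\dots,\pi_{l}(w)\geq0\}$ for analytic functions $\pi_{i}$, and $W$ is
compact with nonempty interior.\\
(2) $\varphi=\varphi_{1}\varphi_{2}$, with $\varphi_{1}\geq0$ analytic and $\varphi_{2}>0$ smooth.\\
(3) The map $w\mapsto f_{w}\in L^{2}(q)$ is analytic on $W'$, that is, locally the sum of a
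power series that converges absolutely in norm.\\
(4) There are $\epsilon,c>0$ such that $K(w)\geq c\|f_{w}\|^{2}$ for all $w\in W$ with $K(w)\leq\epsilon$.

\vskip3mm\noindent
{\bf Remark.} (1) \citet{W2013} assumes analyticity in $L^{s}(q)$ with $s\geq6$, which implies
condition (3).\\
(2) The set $\{K=0\}$ is understood to have prior probability zero, and its neighborhoods to
have positive prior probability. This is implicit in \citet{W2013}, since otherwise there
is no RLCT in $(0,\infty)$. It is automatic if $W'$ is connected and $K\not\equiv0$.\\
(3) Since $\|f_{w}\|$ is bounded on $W$, condition (4) gives
\begin{equation}\label{eq:var}
\|f_{w}\|\leq C\sqrt{K(w)}\qquad(w\in W).
\end{equation}

Apart from textbook analysis and probability, we quote only the following theorem of
\citet{Hironaka}. See \citet[Theorem 1.10 and Section 13]{BM} or \citet[Chapter 2]{W2009}.

\begin{Theorem}[Resolution of Singularities]\label{Theorem:res}
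Let $F_{1},\dots,F_{r}$ be real analytic near a compact set $W\subset\RR^{d}$, none of them
vanishing on a nonempty open set. There is a proper analytic map $g$ from a $d$-dimensional real
analytic manifold ${\cal M}$ to an open neighborhood of $W$ with two properties.\\
(1) It is an analytic isomorphism over the set where $F_{1}\cdots F_{r}\neq0$.\\
(2) Each point of ${\cal M}$ is the origin of coordinates in which the Jacobian determinant
of $g$ and all $F_{i}\circ g$ are monomials times nowhere vanishing analytic functions.
\end{Theorem}

We use it through a version of Watanabe's standard representation, which we prove in order
to be self-contained. For a multi-index $k$, write
$u^{k}=u_{1}^{k_{1}}\cdots u_{d}^{k_{d}}$ and $|k|=k_{1}+\cdots+k_{d}$.

\begin{Lemma}\label{Lemma:chart}
There are finitely many charts $g:D=[0,\rho]^{d}\to W$, each with its own $\rho>0$,
multi-indices $k,h$, and functions $a,b$, such that
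\begin{equation}\label{eq:chart}
\int_{W}G(w)\varphi(w)dw=\sum_{\mathrm{charts}}\int_{D}G(g(u))\,b(u)\,u^{h}du
\end{equation}
for all nonnegative or integrable $G$, and the following hold in each chart.\\
(1) The function $b\geq0$ is smooth, $b(0)>0$, and $b=0$ near every face $u_{j}=\rho$.\\
(2) If $k\neq0$, then $K(g(u))=u^{2k}$. If $k=0$, then $\min_{D}K\circ g>0$.\\
(3) $f_{g(u)}=u^{k}a(u)$, where $a(u)=\sum_{\gamma}a_{\gamma}u^{\gamma}$ has coefficients in
$L^{2}(q)$ and converges absolutely in norm on a neighborhood of $D$.
\end{Lemma}

\noindent{\bf Definition.} The real log canonical threshold is
\begin{equation}\label{eq:rlct}
\lambda=\min_{\mathrm{charts}}\;\min_{j:\,k_{j}>0}\frac{h_{j}+1}{2k_{j}}.
\end{equation}
Because $b(0)>0$, eq.(\ref{eq:chart}) shows that
\begin{equation}\label{eq:div}
\int K(w)^{-\mu}\varphi(w)dw<\infty\quad\Longleftrightarrow\quad\mu<\lambda .
\end{equation}
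Hence $\lambda$ does not depend on the charts, and it is the RLCT of \citet{W2013}.

\vskip3mm
The next lemma is the only uniform estimate on the sample that we need.

\begin{Lemma}\label{Lemma:noise}
There are $H\in L^{2}(q)$ and random variables $S_{n}\geq0$ with $\sup_{n}\EE[S_{n}]<\infty$
such that, almost surely, for almost every $w$ under the prior,
\[
|f_{w}(X)|\leq H(X)\sqrt{K(w)},\qquad |\xi_{n}[f_{w}]|\leq S_{n}\sqrt{K(w)} .
\]
\end{Lemma}

The other two lemmas are deterministic. Define functions of $y=\log N$ by
\begin{equation}\label{eq:ZV}
Z(y)=N^{\lambda}\int e^{-NK(w)}\varphi(w)dw,\qquad
V(y)=N^{\lambda+1/2}\int f_{w}\,e^{-NK(w)}\varphi(w)dw .
\end{equation}

\begin{Lemma}\label{Lemma:poly}
There are $\delta>0$, a real polynomial $P\neq0$, and a polynomial $R$ with coefficients in $L^{2}(q)$,
such that $Z-P$, $V-R$, and each of their derivatives are $O(e^{-\delta y})$ as $y\to\infty$.
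\end{Lemma}

\begin{Lemma}\label{Lemma:av}
As $N\to\infty$,
\begin{equation}\label{eq:moments}
\av{t}=\lambda+O\Bigl(\frac1{\log N}\Bigr),\qquad
\av{t^{2}}\to\lambda(\lambda+1),\qquad
\av{e^{t/2}}\to2^{\lambda}.
\end{equation}
Moreover, there is $\psi\in L^{2}(q)$ with $\EE_{X}[\psi]=0$ such that
\begin{equation}\label{eq:psi}
\av{\sqrt N f_{w}}=\psi+O\Bigl(\frac1{\log N}\Bigr),\quad
\av{t\sqrt N f_{w}}=\Bigl(\lambda+\frac12\Bigr)\psi+O\Bigl(\frac1{\log N}\Bigr).
\end{equation}
\end{Lemma}

The four lemmas are proved in Section \ref{section:proof}.

\section{Main Results}

The following statement contains the Main Theorem (Theorem 4) of \citet{W2013}.

\begin{Theorem}[Main Theorem]\label{Theorem:main}
Suppose that the Fundamental Conditions hold, and let $\beta=\beta_{0}/\log n$ for a constant
$\beta_{0}>0$. With the function $\psi$ of Lemma \ref{Lemma:av}, put
\[
U_{n}=\frac{1}{\sqrt{2\lambda n}}\sum_{i=1}^{n}\psi(X_{i}).
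\]
Then
\begin{equation}\label{eq:main}
\EE_{w}^{\beta}[nL_{n}(w)]=nL_{n}(w_{0})+\frac{\lambda\log n}{\beta_{0}}
+U_{n}\sqrt{\frac{\lambda\log n}{2\beta_{0}}}+O_{p}(1).
\end{equation}
We have $\EE[U_{n}]=0$, and $U_{n}$ converges in law to the centered normal distribution with
variance $\|\psi\|^{2}/(2\lambda)$. If $q$ is realizable, then for every $n$,
\begin{equation}\label{eq:U2}
\EE[U_{n}^{2}]\leq1-\frac1{(2\lambda+1)^{2}}<1 .
\end{equation}
\end{Theorem}

As in the original theorem, the variance may be zero. The same lemmas also give the known
relation between WBIC and the free energy.

\begin{Corollary}\label{Corollary:F}
Under the Fundamental Conditions,
\[
\mathrm{WBIC}={\cal F}+U_{n}\sqrt{\frac{\lambda\log n}{2}}+O_{p}(\log\log n).
\]
\end{Corollary}

\section{Proofs of Main Results}\label{section:proof}

\subsection{Proof of Lemma \ref{Lemma:chart}}

The function $K$ is analytic by condition (3). Delete the components of $W'$ that carry no
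prior mass, and replace $\pi_{i}$ by $1$ on any component where it vanishes identically.
Then apply Theorem \ref{Theorem:res} to $K,\varphi_{1},\pi_{1},\dots,\pi_{l}$.

Around a point of $g^{-1}(W)$ we have $K\circ g=v(u)u^{k}$ with $v$ nowhere zero.
If some $k_{j}>0$, take $|v(u)|^{1/k_{j}}u_{j}$ as the new $j$th coordinate. This makes
$K\circ g=\pm u^{k}$ and preserves the form of the other functions. Choose an open cube centered
at the point, so small that the coordinates are valid, and the Taylor series of $f_{g(u)}$
converges absolutely, on a larger cube. Finitely many such cubes cover the compact set
$g^{-1}(W)$. Take a smooth partition of unity on this set whose members are supported in the
cubes and positive at their centers.

Each $\pi_{i}\circ g$ has constant sign on each open orthant of a cube, so the orthant is
mapped either into $W$ or into its complement. Keep the orthants of the first kind, and
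parametrize each by a cube $D$ through the substitution $u_{j}\mapsto\pm u_{j}^{2}$ in all
coordinates. The change of variables formula gives eq.(\ref{eq:chart}), (1), and (2).

By eq.(\ref{eq:var}), $\|f_{g(u)}\|\leq Cu^{k}$ on $D$. Expand $f_{g(u)}$ in powers of $u_{j}$ and
let $u_{j}\downarrow0$. The coefficients of $u_{j}^{i}$ with $i<k_{j}$ must vanish whenever the
other variables lie in $[0,\rho]$, so they are zero as power series. Hence every term of the
series of $f_{g(u)}$ is divisible by $u^{k}$, which is (3). (Q.E.D.)

\subsection{Proof of Lemma \ref{Lemma:noise}}

Choose $C$ such that $u^{k}\leq C\sqrt{K(g(u))}$ in all charts, and put
\[
H=C\sum_{\mathrm{charts}}\sum_{\gamma}\rho^{|\gamma|}|a_{\gamma}|,\qquad
S_{n}=C\sum_{\mathrm{charts}}\sum_{\gamma}\rho^{|\gamma|}\,|\xi_{n}[a_{\gamma}]| .
\]
By the triangle inequality and eq.(\ref{eq:xi}), both $\|H\|$ and $\EE[S_{n}]$ are at most
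$C\sum\sum\rho^{|\gamma|}\|a_{\gamma}\|<\infty$. By Fubini's theorem,
$f_{g(u)}(x)=u^{k}\sum_{\gamma}a_{\gamma}(x)u^{\gamma}$ for almost every $(x,u)$.
Estimating this series term by term gives both inequalities for almost every $u$ in each chart,
and eq.(\ref{eq:chart}) transfers them to $W$. (Q.E.D.)

\subsection{Proof of Lemma \ref{Lemma:poly}}

Apply eq.(\ref{eq:chart}) to $Z$ and $V$. The contribution of a chart with $k=0$, and each of its
derivatives, is exponentially small in $N$. A chart with $k\neq0$ contributes
\begin{equation}\label{eq:I}
I(y)=\int_{D}\omega(e^{y}u^{2k})\,B(u)\,u^{\nu}\,\frac{du}{u_{1}\cdots u_{d}},
\qquad \nu_{j}=h_{j}+1-2\lambda k_{j}\geq0 .
\end{equation}
Here $\omega(t)=t^{\lambda}e^{-t}$ and $B=b$ for $Z$, whereas $\omega(t)=t^{\lambda+1/2}e^{-t}$ and
$B=ab$ for $V$. Differentiating the integrand in $y$ replaces $\omega$ by $t\omega'(t)$.
Each function $(t\,d/dt)^{i}\omega$ is $O(t^{\lambda})$ on $(0,\infty)$, so the resulting
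integrands are bounded, locally uniformly in $y$. We may therefore differentiate under the
integral sign.

Suppose that $\nu_{j}=0$. Then $k_{j}>0$ and
\[
\frac{\partial}{\partial y}\,\omega(e^{y}u^{2k})
=\frac{u_{j}}{2k_{j}}\,\frac{\partial}{\partial u_{j}}\,\omega(e^{y}u^{2k}).
\]
The factor $u_{j}$ cancels $1/u_{j}$ in eq.(\ref{eq:I}), and we integrate by parts in $u_{j}$.
There are no boundary terms, because $\omega(0)=0$ and $B=0$ near $u_{j}=\rho$. Thus
\[
I'(y)=-\frac1{2k_{j}}\int_{D}\omega(e^{y}u^{2k})\,\frac{\partial B}{\partial u_{j}}(u)\,
u_{j}u^{\nu}\,\frac{du}{u_{1}\cdots u_{d}} .
\]
This is an integral of the same form, in which $\nu_{j}$ has been raised from $0$ to $1$.

After at most $d$ such steps all exponents $\nu_{j}$ are positive, and we let any further
derivatives act on $\omega$. Choose $\delta>0$ such that these exponents satisfy
$\nu_{j}>2\delta k_{j}$ in all charts. Each $(t\,d/dt)^{i}\omega$ is also $O(t^{-\delta})$ on
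$(0,\infty)$. Hence, for each $i\geq d$, the absolute value or norm of $I^{(i)}(y)$ is at most
\[
Ce^{-\delta y}\int_{D}u^{\nu-2\delta k}\,\frac{du}{u_{1}\cdots u_{d}}=O(e^{-\delta y}).
\]
So $Z^{(i)}=O(e^{-\delta y})$ for $i\geq d$. Integrating $Z^{(d)}$ from $+\infty$, $d$ times in
succession, gives a function that is $O(e^{-\delta y})$ together with each of its derivatives.
It has the same $d$th derivative as $Z$, so it differs from $Z$ by a polynomial $P$.
The same argument applied to $V$ gives $R$.

It remains to show that $P\neq0$. Since $0<Z(y)\leq e^{\lambda y}$, the function $Z$ would be
integrable on $\RR$ if $P$ were zero. But Tonelli's theorem and eq.(\ref{eq:div}) give
\[
\int_{\RR}Z(y)dy=\Gamma(\lambda)\int K(w)^{-\lambda}\varphi(w)dw=\infty .
\]
(Q.E.D.)

\subsection{Proof of Lemma \ref{Lemma:av}}

From eq.(\ref{eq:ZV}) and its derivatives we read off
\begin{gather*}
\av{t}=\lambda-\frac{Z'}{Z},\qquad
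\av{t^{2}}=\lambda(\lambda+1)-(2\lambda+1)\frac{Z'}{Z}+\frac{Z''}{Z},\\
\av{e^{t/2}}=2^{\lambda}\,\frac{Z(y-\log2)}{Z(y)},\\
\av{\sqrt Nf_{w}}=\frac VZ,\qquad
\av{t\sqrt Nf_{w}}=\Bigl(\lambda+\frac12\Bigr)\frac VZ-\frac{V'}{Z}.
\end{gather*}
By Lemma \ref{Lemma:poly}, $Z'/Z$ and $Z''/Z$ are $O(1/y)$, and $Z(y-\log2)/Z(y)\to1$.
This proves eq.(\ref{eq:moments}). By eq.(\ref{eq:var}), $\|V/Z\|\leq C\av{t}^{1/2}$ stays
bounded, so $\deg R\leq\deg P$. Consequently $V/Z=\psi+O(1/y)$ for some $\psi\in L^{2}(q)$,
and $V'/Z=O(1/y)$. This proves eq.(\ref{eq:psi}). Finally,
$\EE_{X}[\psi]=\lim\av{t}/\sqrt N=0$. (Q.E.D.)

\subsection{Proof of Theorem \ref{Theorem:main}}

Take $N=n\beta$, so that $N\to\infty$ and $1/\log N=O(\beta)$. Then
\begin{equation}\label{eq:Y}
n\beta K_{n}(w)=t+Y,\qquad Y=\sqrt\beta\;\xi_{n}[\sqrt Nf_{w}],
\end{equation}
and eq.(\ref{eq:post}) gives the identity
\begin{equation}\label{eq:ratio}
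\beta\,\EE_{w}^{\beta}[nK_{n}(w)]-\lambda=\frac{\av{(t-\lambda+Y)e^{-Y}}}{\av{e^{-Y}}}.
\end{equation}
By Lemma \ref{Lemma:noise}, $|Y|\leq\theta\sqrt t$ with $\theta=\sqrt\beta S_{n}=O_{p}(\sqrt\beta)$.
The event $\theta\leq1$ has probability tending to one. On this event Taylor's formula gives
\begin{align*}
|e^{-Y}-1|&\leq|Y|e^{|Y|}\leq C\theta e^{t/2},\\
\bigl|(t-\lambda+Y)e^{-Y}-(t-\lambda)-(\lambda+1-t)Y\bigr|
&\leq(t+\lambda+1)Y^{2}e^{|Y|}\leq C\theta^{2}e^{t/2}.
\end{align*}
Average these inequalities and use eq.(\ref{eq:moments}). The denominator in
eq.(\ref{eq:ratio}) is $1+O_{p}(\sqrt\beta)$, and the numerator is
$\av{(\lambda+1-t)Y}+O_{p}(\beta)$. By eq.(\ref{eq:psi}), the nonrandom function
$\av{(\lambda+1-t)\sqrt Nf_{w}}$ equals $\psi/2+O(\beta)$ in $L^{2}(q)$. Hence, by Fubini's theorem
and eq.(\ref{eq:xi}),
\[
\av{(\lambda+1-t)Y}=\sqrt\beta\;\xi_{n}\bigl[\av{(\lambda+1-t)\sqrt Nf_{w}}\bigr]
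=\frac{\sqrt\beta}{2}\,\xi_{n}[\psi]+O_{p}(\beta^{3/2}).
\]
Since $\xi_{n}[\psi]=O_{p}(1)$, dividing eq.(\ref{eq:ratio}) by $\beta$ yields
\[
\EE_{w}^{\beta}[nK_{n}(w)]=\frac\lambda\beta+\frac{\xi_{n}[\psi]}{2\sqrt\beta}+O_{p}(1).
\]
This is eq.(\ref{eq:main}), because $\xi_{n}[\psi]=\sqrt{2\lambda}\,U_{n}$. The variables
$\psi(X_{i})$ are independent, identically distributed, centered, and square integrable. So
$\EE[U_{n}]=0$ and $\EE[U_{n}^{2}]=\|\psi\|^{2}/(2\lambda)$, and the central limit theorem gives
the limit law.

Now let $q$ be realizable. Then $\EE_{X}[e^{-f_{w}}]\leq1$, that is,
$\EE_{X}[e^{-f_{w}}-1+f_{w}]\leq K(w)$. For real $z$ we have
$e^{-z}-1+z\geq\max\{0,\,z^{2}/2-z^{3}/6\}$, and therefore
\[
z^{2}\leq2(e^{-z}-1+z)+z^{2}\min\{1,|z|\}.
\]
Put $z=f_{w}(X)$, take the mean, and use $|f_{w}|\leq H\sqrt{t/N}$ from Lemma \ref{Lemma:noise}
in the last term. For almost every $w$ this gives
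\[
N\|f_{w}\|^{2}\leq2t+t(1+t)\,\EE_{X}\bigl[H^{2}\min\{1,H/\sqrt N\}\bigr].
\]
The last mean tends to zero by dominated convergence, so
$\limsup\av{N\|f_{w}\|^{2}}\leq2\lambda$ by eq.(\ref{eq:moments}). Letting $N\to\infty$ in the
Cauchy--Schwarz inequality
\[
\|\av{t\sqrt Nf_{w}}\|^{2}\leq\av{t^{2}}\,\av{N\|f_{w}\|^{2}},
\]
we obtain $(\lambda+1/2)^{2}\|\psi\|^{2}\leq\lambda(\lambda+1)\cdot2\lambda$, which is
eq.(\ref{eq:U2}). (Q.E.D.)

\subsection{Proof of Corollary \ref{Corollary:F}}

Use eq.(\ref{eq:Y}) with $\beta=1$ and $N=n$. Since $|Y|\leq S_{n}\sqrt t\leq(t+S_{n}^{2})/2$,
\[
e^{-S_{n}^{2}/2}\int e^{-3nK/2}\varphi\,dw\leq\int e^{-nK_{n}}\varphi\,dw
\leq e^{S_{n}^{2}/2}\int e^{-nK/2}\varphi\,dw .
\]
By Lemma \ref{Lemma:poly}, the two outer integrals have the exact order
$n^{-\lambda}(\log n)^{\deg P}$. Hence ${\cal F}=nL_{n}(w_{0})+\lambda\log n+O_{p}(\log\log n)$.
Compare this with eq.(\ref{eq:main}) for $\beta_{0}=1$. (Q.E.D.)

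\section{How to Compute the Fluctuation Term}

The formula $\psi=\lim\av{\sqrt Nf_{w}}$ makes no reference to a resolution map.
As an illustration, let $q$ be the standard normal density, let the prior be uniform on
$[-1,1]$, and let $p(x|w)$ be normal with mean $w^{k}$ and variance one, where $k$ is a
positive integer. Then
\[
f_{w}(x)=\frac{w^{2k}}{2}-xw^{k},\qquad K(w)=\frac{w^{2k}}2,\qquad\lambda=\frac1{2k},
\]
and $\psi(x)=-x\lim\av{\sqrt Nw^{k}}$. If $k$ is odd, then $\psi=0$ by symmetry. If $k$ is even,
then $\sqrt Nw^{k}=\sqrt{2t}$ and
\[
\psi(x)=-\sqrt2\,\frac{\Gamma(\lambda+1/2)}{\Gamma(\lambda)}\,x .
\]
For $k=2$ the variance of $U_{n}$ is about $0.457$, and the bound in eq.(\ref{eq:U2}) is $5/9$.
The two cases are instances of the odd and even parity of \citet{W2013}.

\section{Discussion}

We consider what the proof removes, what it borrows, and what it leaves aside.

\subsection{Comparison with the Original Proof}

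\begin{table}[tb]
\begin{center}
\small
\begin{tabular}{|p{2.6cm}|p{4.4cm}|p{4.2cm}|}
\hline
Step & \citet{W2013} & This paper \\
\hline
Sample fluctuation & localization, and weak convergence of two empirical processes
& one termwise bound on a power series \\
\hline
Laplace integrals & random; state density expansion
& deterministic; integration by parts \\
\hline
Leading terms & multiplicity, essential coordinates, limit measure
& not computed \\
\hline
Gaussian limit & functional of a Gaussian process
& central limit theorem on $\RR$ \\
\hline
Moments of $f_{w}$ & at least six & two \\
\hline
\end{tabular}
\end{center}
\caption{Comparison of the Two Proofs}
\label{table:compare}
\end{table}

Table \ref{table:compare} compares the two arguments. The savings come from changing the
order of two operations. \citet{W2013} first passes to a limit measure on the resolution and
then expands in $\sqrt\beta$, so the asymptotic analysis has to be done with a random
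integrand. We expand first, on $W$ itself. The term that survives is linear in the sample,
so the average over $w$ moves inside $\xi_{n}$. What is left are ratios of $Z$, $V$, and their
derivatives. To control these ratios it suffices to know that $P\neq0$ and $\deg R\leq\deg P$.
The first fact is the divergence of $\int K^{-\lambda}\varphi\,dw$, and the second
comes from condition (4).

\subsection{Sources of the Ideas}

The theorem and the idea of expanding in $\sqrt\beta$ are due to \citet{W2013}.
The factorization $f=u^{k}a$ and the use of Taylor coefficients to bound an empirical process
come from \citet{W2001,W2009}. The decomposition into orthants is standard; see
\citet{Atiyah} and \citet[Section 2]{Lin}.

For $Z$ itself, Lemma \ref{Lemma:poly} is the first term of the classical expansion of
Laplace integrals, for which see \citet{AGV} and \citet[Theorem 2.10]{Lin}. Our proof of it is a
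real variable counterpart of the integration by parts that continues a complex power
$u^{z}$ analytically \citep{GS}. Integration by parts in the variable $t$ also underlies the
equations of states of \citet{W2010}. The regime $\beta\to0$, $n\beta\to\infty$ has been used by
Elliott and Murfet to prove the consistency of linear response estimators built from the
empirical posterior; we rely on the account of that work in \citet[Section 1.1]{NM}.

\subsection{Results That Use the Leading Terms}

The explicit leading terms carry information beyond the statement of the Main Theorem.
They identify $1+\deg P$ with the multiplicity of $\lambda$, and they give the limit law of the
bounded term of ${\cal F}$ \citep{W2009}. In \citet{W2013} they also give the parity criterion
for $U_{n}=0$ and, within the proof, the variance bound
$\Gamma(\lambda+1/2)^{2}/(\lambda\Gamma(\lambda)^{2})$, which is smaller than the bound in
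eq.(\ref{eq:U2}). We have neither used nor reproved these results.

\section{Conclusion}

We derived Watanabe's expansion of WBIC, including its bounded remainder, its Gaussian
fluctuation, and its variance bound, from resolution of singularities, integration by parts,
and the classical central limit theorem. The expansion holds for log density ratios that are
analytic in $L^{2}(q)$, and its fluctuation is determined by the single function
$\psi=\lim\av{\sqrt Nf_{w}}$.

\begin{thebibliography}{99}

\bibitem[Arnold et~al.(1988)]{AGV}
V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko.
{\it Singularities of Differentiable Maps, Volume II}. Birkh\"auser, 1988.

\bibitem[Atiyah(1970)]{Atiyah}
M.~F. Atiyah. Resolution of singularities and division of distributions.
{\it Communications on Pure and Applied Mathematics}, 23:145--150, 1970.

\bibitem[Bhattacharya et~al.(2020)]{BPP}
A.~Bhattacharya, D.~Pati, and S.~Plummer.
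Evidence bounds in singular models: probabilistic and variational perspectives.
arXiv:2008.04537, 2020.

\bibitem[Bierstone and Milman(1997)]{BM}
E.~Bierstone and P.~D. Milman. Canonical desingularization in characteristic zero by
blowing up the maximum strata of a local invariant.
{\it Inventiones Mathematicae}, 128:207--302, 1997.

\bibitem[Elliott et~al.(2026)]{Elliott}
C.~Elliott, E.~Urdshals, D.~Quarel, M.~Farrugia-Roberts, and D.~Murfet.
Stagewise reinforcement learning and the geometry of the regret landscape.
arXiv:2601.07524, 2026.

\bibitem[Gelfand and Shilov(1964)]{GS}
I.~M. Gelfand and G.~E. Shilov. {\it Generalized Functions, Volume 1}. Academic Press, 1964.

\bibitem[Hironaka(1964)]{Hironaka}
H.~Hironaka. Resolution of singularities of an algebraic variety over a field of
characteristic zero, I and II. {\it Annals of Mathematics}, 79:109--326, 1964.

\bibitem[Lin(2010)]{Lin}
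S.~Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood
integrals. arXiv:1003.5338, 2010.

\bibitem[Nakamura and Matsugu(2026)]{NM}
F.~Nakamura and S.~Matsugu. Measuring the influence of additional data: asymptotics of
posterior loss covariance and variance in singular models. arXiv:2612.32978, 2026.

\bibitem[Schwarz(1978)]{Schwarz}
G.~Schwarz. Estimating the dimension of a model. {\it Annals of Statistics}, 6:461--464, 1978.

\bibitem[Watanabe(2001)]{W2001}
S.~Watanabe. Algebraic analysis for nonidentifiable learning machines.
{\it Neural Computation}, 13:899--933, 2001.

\bibitem[Watanabe(2009)]{W2009}
S.~Watanabe. {\it Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.

\bibitem[Watanabe(2010)]{W2010}
S.~Watanabe. Equations of states in singular statistical estimation.
{\it Neural Networks}, 23:20--34, 2010.

\bibitem[Watanabe(2013)]{W2013}
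S.~Watanabe. A widely applicable Bayesian information criterion.
{\it Journal of Machine Learning Research}, 14:867--897, 2013. arXiv:1208.6338.

\bibitem[Watanabe(2018)]{W2018}
S.~Watanabe. {\it Mathematical Theory of Bayesian Statistics}. CRC Press, 2018.

\end{thebibliography}

\end{document}
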